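# A Short Analysis of Nearly-Linear Time Moat Growing for the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Goemans-Williamson (GW) scheme for the unrooted Prize-Collecting Steiner Tree Problem (PCST) can be run exactly in time $O(dm\log n)$ on a connected graph with $n$ nodes, $m$ edges, and $d$-bit integer costs and prizes. The output satisfies the Lagrangian-preserving factor-2 guarantee. This bound was stated by [Hegde, Indyk, and Schmidt, DIMACS 2014].

We derive their integrality theorem from a single parity invariant. We also replace their two edge splitting rules by one symmetric rule, under which every new split of an edge removes a bit from its slack. Some change to the algorithm is necessary: the original rules process $\Omega(n^2)$ events on a family of planar graphs with $d=O(\log n)$.

## 1 Introduction

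In the *prize-collecting Steiner tree problem* (PCST), we choose a tree in a graph with edge costs and node prizes. We pay for the edges that we use and for the prizes that we miss. The problem is NP-hard, and the standard approximation algorithm is the moat-growing scheme of Goemans and Williamson [GW95], which achieves a factor of 2.

Cole, Hariharan, Lewenstein, and Porat [CHLP01] implemented this scheme in $O(km\log^2 n)$ time, at an additive loss of $O(n^{-k})$ in the approximation factor. Hegde, Indyk, and Schmidt [HIS14] then proposed an exact implementation, PCSTFast, with two main results. Their Theorem 1 says that on inputs consisting of even integers, all merges and deactivations occur at integer times. Their Theorem 2 states a running time of $O(dm\log n)$ on $d$-bit inputs.

We simplify each of the three steps in their analysis.

- **Integrality.** The original proof follows the predicted time of every future event through a nested case analysis. We keep track of one parity bit per cluster.
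- **Number of events.** The original argument charges events to their predecessors. With our splitting rule, each new split of an edge occurs at no more than half the previous slack, so there is nothing to charge.
- **Data structures.** The original implementation needs mergeable heaps augmented with key offsets, and an analysis of path compression. We use standard heaps, which are never melded or shifted.

The integrality theorem is proved in full, and for all integer prizes. The running time and approximation guarantee are proved for our variant of the algorithm. We do not prove that running time for the unmodified PCSTFast, because it is false there. Our counterexample needs $d$ to grow with $n$, so it contradicts neither the $O(m\log n)$ bound for constant precision nor the experiments in [HIS14]. We make no claim about the practical speed of our variant.

Section 2 recalls the GW scheme and the ideas on which we build. Section 3 states the algorithm, Section 4 contains its analysis, and Section 5 gives the counterexample.

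## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes and $m$ edges. Edge costs $c$ and node prizes $\pi$ are nonnegative, and extend to sets by summation. The input has *$d$ bits of precision* if, after a common scaling, all costs and prizes are integers in $[0,2^d)$, where $d\ge1$. Arithmetic on $O(d+\log n)$-bit integers takes unit time.

**Definition 1 (PCST).** *Among all trees $T$ in $G$, minimize $c(T)+\pi(\overline T)$, where $\overline T$ is the set of nodes outside $T$. We call the minimum $\mathrm{OPT}$.*

The *Lagrangian-preserving* factor-2 guarantee for a tree $T$ is

$$c(T)+2\pi(\overline T)\;\le\;2\,\mathrm{OPT}. \tag{1}$$

### 2.1 The Goemans-Williamson (GW) algorithm

The growth stage maintains a time $t$, a forest $F$, and a laminar family of *clusters* $C\subseteq V$ with *moats* $y_C\ge0$. The maximal clusters partition $V$. Only maximal clusters can be *active*, and a node is active if its maximal cluster is. At the start, $t=0$, $F$ is empty, and the clusters are the singletons, all active and with moat 0.

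An edge is *external* if its endpoints lie in different maximal clusters. We define the *load* of a node $v$, the *slack* of an external edge $e=(u,v)$, and the *budget* of a cluster $C$ by

$$\ell(v)=\sum_{C\ni v}y_C,\qquad s(e)=c(e)-\ell(u)-\ell(v),\qquad b(C)=\pi(C)-\sum_{C'\subseteq C}y_{C'}.$$

To *grow by $\delta$* is to add $\delta$ to $t$ and to every active moat. This raises active loads by $\delta$ and lowers active budgets by $\delta$.

While at least two clusters are active, the algorithm performs a *growth step*: it grows by the largest $\delta\ge0$ that keeps all slacks and budgets nonnegative. It then performs one of the following operations, breaking ties arbitrarily.

- **Merge.** Take an external edge with slack 0 and an active endpoint, and add it to $F$. The union of the two maximal clusters at its ends becomes a new active cluster with moat 0. Its budget is the sum of their budgets.
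- **Deactivation.** Take an active cluster with budget 0 and make it inactive.

Neither operation changes a load. As in [HIS14], we take the approximation analysis of the GW scheme from the literature.

**Fact 1 ([FFFdP10, Theorem 4.1]).** *Let $M$ be the active cluster at the end of any run of the growth stage. Then the tree $F[M]$ has a subtree that satisfies (1).*

### 2.2 Faster variants of the GW algorithm

The expensive task is to find the next edge with slack 0, because the rate at which a slack falls depends on two clusters. Dynamic edge splitting [CHLP01] cuts an edge in the middle, so that each piece depends on only one cluster. The algorithm of [HIS14] keeps two *parts* per edge, stores them in a heap of heaps, and moves the cut according to which endpoints are active. We keep the edge parts and the two levels of heaps, but return to cutting in the middle.

Our other ideas also have precedents. Halving with rounding is essentially the two-site case of the count-down protocol for distributed counters [CMY08], which has been run on the edges of a graph for dynamic structural clustering [RGWW21]. Parity invariants for dual variables under even edge weights are standard in weighted matching; see, for example, [DPS18]. Moving the smaller set into the larger is the textbook weighted-union rule. Our contribution is to combine these ideas into a short analysis of exact moat growing.

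## 3 Algorithm

### 3.1 Overview

Suppose that an edge has integer slack $r$. If two integer load increases add up to $r$, one of them is at least $\lceil r/2\rceil$. We therefore ignore the edge until one endpoint has gained load $\lceil r/2\rceil$. By then the slack is at most $\lfloor r/2\rfloor$, and we repeat. The rule does not depend on which endpoints are active.

### 3.2 Detailed description

For an external edge $e=(u,v)$, the subroutine Split$(e)$ creates two parts $e_u$ and $e_v$ with targets

$$\mu(e_x)=\ell(x)+\lceil s(e)/2\rceil\qquad\text{for }x\in\{u,v\}.$$

A target stays fixed until its part is removed. The part $e_x$ belongs to the maximal cluster containing $x$, and its *wait* is $w(e_x)=\mu(e_x)-\ell(x)$. For an active cluster $C$, let $\varepsilon(C)$ be the minimum of $b(C)$ and the waits of all parts in $C$.

**Algorithm 1** Moat growing with symmetric edge splitting.

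```
 1: function HalvingGW(V, E, c, π)
 2:     Double all costs and prizes, and create the singleton clusters.
 3:     Call Split(e) for every edge e.
 4:     while at least two clusters are active do
 5:         Choose an active cluster C that minimizes ε(C), and grow by ε(C).
 6:         if some part e_u in C has wait 0 then         ▷ edge event on e
 7:             Remove both parts of e.
 8:             if e is external then
 9:                 if s(e) = 0 then merge along e else Split(e)
10:         else deactivate C                             ▷ here b(C) = 0
11:     Let M be the remaining active cluster.
12:     return a subtree T of F[M] that minimizes c(T) + 2π(V \ T)
```

The scaling in line 2 does not affect (1). Line 12 is the strong pruning of [JMP00], with the prizes weighted by 2.¹

¹ The weight is needed for (1). Take a path on four nodes with prizes 7 and edge costs 8, and join each node at cost 5 to a hub of prize 0. The growth stage returns the path. Unweighted strong pruning keeps a single node, so the left side of (1) is 42, while $2\,\mathrm{OPT}\le40$.

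## 4 Analysis

We begin with the integrality theorem, which concerns the GW algorithm of Section 2.1 itself.

**Theorem 1.** *If the edge costs are even integers and the prizes are integers, then every merge and every deactivation in the GW algorithm takes place at an integer time.*

*Proof.* We show that the following invariant, which holds at the start, is preserved.

> The time and all moats are integers. The loads within a maximal cluster all have the same parity, and in an active cluster this is the parity of $t$.

A deactivation clearly preserves it. In a merge along $e=(u,v)$ with $u$ active, $\ell(u)+\ell(v)=c(e)$ is even. Hence $\ell(v)\equiv\ell(u)\equiv t\pmod2$, and all loads in the new cluster have the parity of $t$.

The length of a growth step is a budget, the slack of an edge with one active endpoint, or half the slack of an edge with two active endpoints. Budgets and slacks are integers, and in the last case $s(e)\equiv c(e)-2t\equiv0\pmod2$. So the length is an integer. Adding it to $t$ and to all active loads preserves the invariant. ∎

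The proof does not use the stopping rule, so it also applies if growth continues until no cluster is active. Next, we deduce that Algorithm 1 is exact and processes few events.

**Corollary 1.** *On an input with $d$ bits of precision,* HalvingGW *carries out a run of the GW growth stage on the doubled instance. It processes at most $d+1$ edge events per edge.*

*Proof.* All numbers computed by the algorithm are integers. We show by induction that after every iteration, the state is that of a GW run, possibly partway through a growth step. Assume that this has held so far. Then two facts are true at the start of the next iteration.

1. *Every external edge $e=(u,v)$ has both its parts, and $s(e)\ge w(e_u)+w(e_v)-1$.* An edge that remains external after losing its parts is split again at once. The inequality holds after a split because $r\ge2\lceil r/2\rceil-1$, and growth lowers its two sides equally.
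2. *Every part in an inactive cluster has wait at least 1.* Line 5 never makes a wait negative, and a cluster is deactivated only if none of its waits is 0. These waits are frozen while the cluster is inactive. Any new part comes from line 9, where the slack is positive.

Let $\varepsilon$ be the amount of growth in line 5, and let $\delta$ be the remaining length of the GW growth step. By Theorem 1, $\delta$ is an integer. Suppose that $\delta<\varepsilon$, so that $\delta\le\varepsilon-1$. After growing by $\delta$, all active budgets and all waits are at least 1, by the choice of $\varepsilon$ and the second fact. By the first fact, all slacks are at least 1 as well. This contradicts the maximality of the growth step.

Hence $\varepsilon\le\delta$. If the iteration goes on to merge or deactivate, it does so at an edge of slack 0 with an active endpoint, or at an active cluster of budget 0. So the growth step has ended, and the operation is one that the GW algorithm may perform. This completes the induction.

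Now consider two consecutive splits of an edge, at slacks $r$ and $r'$. Between them, one endpoint has gained load $\lceil r/2\rceil$, so $1\le r'\le\lfloor r/2\rfloor$. The first split has slack less than $2^{d+1}$. Therefore the edge is split at most $d+1$ times, and each edge event removes the parts created by one split. ∎

It remains to bound the cost of an iteration. We use Fibonacci heaps [FT87]. They support insertion and finding the minimum in $O(1)$ amortized time, and deletion of a given item from a heap of size $N$ in $O(\log N)$ amortized time.

**Theorem 2.** *On an input with $d$ bits of precision,* HalvingGW *runs in $O(dm\log n)$ time and returns a tree that satisfies (1).*

*Proof.* Fewer than $2n$ clusters are created, and each is deactivated at most once. By Corollary 1, there are at most $(d+1)m+2n=O(dm)$ iterations. Moreover, $t\le\sum_Cy_C\le\pi(V)$, so all numbers below have $O(d+\log n)$ bits.

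Give each maximal cluster $C$ a clock $\theta_C$, initially 0, that advances with $t$ while $C$ is active. We store $\theta_C-t$ while the clock runs and $\theta_C$ while it is stopped. Reading, starting, and stopping a clock then take constant time. We also store:

- for each node $v$, a pointer to its maximal cluster $C$ and the number $\ell(v)-\theta_C$;
- for each maximal cluster $C$, its list of nodes, the number $b(C)+\theta_C$, and a heap of its parts $p$ with keys $w(p)+\theta_C$;
- one heap of the active clusters $C$ with keys $t+\varepsilon(C)$.

Growth changes none of these stored numbers, so it only requires updating $t$. Any load, slack, budget, or wait is available in constant time. An iteration modifies at most two maximal clusters, and each heap has at most $2m\le n^2$ items. Apart from the work of merging, an iteration therefore needs $O(1)$ heap operations and $O(\log n)$ amortized time. Initialization takes $O(m)$ time.

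In a merge, the union inherits the record of the cluster with more nodes, including its clock and heap. We start the clock if it is stopped, and add the two budgets. Then we move over each node $v$ of the other cluster: we update its pointer and stored number, and insert its parts into the inherited heap with recomputed keys. The other heap is discarded. Moving $v$ takes $O(\deg v)$ amortized time and at least doubles the size of its cluster. So each node moves at most $\log_2n$ times, and all merges together take $O(m\log n)$ time.

For line 12, root $F[M]$ anywhere and compute, from the leaves up,

$$g(v)=2\pi(v)+\sum_{x\text{ child of }v}\max\{0,\;g(x)-c(v,x)\}.$$

By induction, $g(v)$ is the maximum of $2\pi(T)-c(T)$ over subtrees $T$ with top node $v$. Since $c(T)+2\pi(\overline T)=2\pi(V)-(2\pi(T)-c(T))$, a node that maximizes $g$ yields the required subtree in $O(n)$ time. By Corollary 1 and Fact 1, this subtree satisfies (1). ∎

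## 5 A hard instance for adaptive splitting

This section explains why we changed the splitting rule. Nothing above depends on it.

In PCSTFast, all nodes start active, so each edge is initially split at its midpoint. Suppose that an active part $e_u$ reaches wait 0 while the external edge $e=(u,v)$ has slack $r>0$. By [HIS14, Section 3.2], the new waits of $(e_u,e_v)$ are

$$(r/2,\;r/2)\quad\text{if }v\text{ is active},\qquad\qquad(r,\;0)\quad\text{if }v\text{ is inactive}. \tag{2}$$

The proof of [HIS14, Corollary 1] asserts that one of any two consecutive non-merging events on an edge halves its slack. This fails when the endpoints take turns being active for short periods.

**Proposition 1.** *For every $k\ge2$, there is a planar instance with $3k$ nodes, $4k-2$ edges, and even integer costs and prizes below $21k$, on which* PCSTFast *processes at least $k^2$ edge events.*

*Proof.* Take two paths $a_1,\dots,a_k$ and $b_1,\dots,b_k$ whose edges cost 0, and add the rungs $(a_j,b_j)$ at cost $14k$. Each $a_j$ has prize 8, and each $b_j$ has prize 2. For $i=1,\dots,k$, let $t_i=8k+4i$, and add a leaf $x_i$ with prize $t_i+2$. Attach it

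- to $b_1$ at cost $t_i+(2k+i-1)$ if $i$ is odd;
- to $a_1$ at cost $t_i+(8k+i-2)$ if $i$ is even.

At time 0, each path merges into one cluster. We call the maximal clusters containing the two paths the $a$-side and the $b$-side. The $b$-side is active until time $2k$, and the $a$-side until time $8k$. We claim that afterwards, for $i=1,\dots,k-1$, the leaf $x_i$ joins its side at time $t_i$ and makes it active for two time units.

To verify this schedule, note that the side of $x_i$ has been reactivated $\lfloor(i-1)/2\rfloor$ times before $t_i$. So at time $t_i$, the neighbor of $x_i$ has load $2k+i-1$ for odd $i$ and $8k+i-2$ for even $i$. The slack of the edge at $x_i$ thus decreases strictly and reaches 0 exactly at $t_i$. At that time $x_i$ has budget 2 and its side has budget 0, as required. No rung reaches slack 0, since its two loads sum to at most $8k+2k+2k<14k$. Finally, $x_k$ remains an active singleton, so the algorithm does not stop before time $t_{k-1}+2$.

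Now fix a rung. Its first event occurs at time $7k$, when the $a$-side reaches the midpoint. The $b$-side is inactive, so by (2) the part on the $b$-side receives wait 0. This part causes an event at $t_1$. Now the $a$-side is inactive, so its part receives wait 0 and causes an event at $t_2$, and so on. Each of the $k$ rungs therefore has an event at each of the $k$ times $7k,t_1,\dots,t_{k-1}$. ∎

On these instances $dm\log n=O(n\log^2n)$, whereas PCSTFast processes at least $n^2/9$ edge events. By Corollary 1, HalvingGW processes $O(n\log n)$.
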